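\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\as}{\alpha_\star}
\newcommand{\wb}{\bar\omega}
\title{The Exact Step-Size Threshold of TD Learning\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider unprojected \texttt{TD}(0) with linear function approximation, run along one trajectory of a Markov chain. Mitra (2024) proved that its iterates are bounded in mean square when the constant step-size is of order $\omega(1-\gamma)/\tau$, where $\gamma$ is the discount factor, $\omega$ the least eigenvalue of the feature covariance, and $\tau$ the mixing time. \emph{How much of this restriction is necessary?} We show that $\omega$ and $\tau$ can both be removed, and we determine exactly what remains. There is an explicit threshold $\as(\gamma)$, asymptotic to $\sqrt{1-\gamma^2}$ as $\gamma\to1$. Below it, the iterates converge geometrically to a bounded mean-square error on every ergodic chain. Above it, they diverge almost surely on some chain. The proof rests on an energy inequality valid along every trajectory. The same inequality gives high-probability $\tilde O(1/\sqrt T)$ and $\tilde O(1/T)$ rates for averaged iterates with the step-size $1/(8\sqrt T)$. After one extrapolation step, the leading terms of both rates are at most linear in $\tau$, and they are free of $\tau$ when the value function lies in the span of the features.
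\end{abstract}

\section{Introduction}
Policy evaluation is the task of estimating the discounted return of a fixed policy in a Markov Decision Process (MDP) with unknown dynamics. Its standard solution is temporal-difference (TD) learning~\cite{sutton}, usually combined with a linear approximation of the value function. Each TD update grows with the current iterate, and successive samples are correlated, so a finite-time analysis must first rule out that the iterates blow up. This is commonly done by taking a step-size so small that the iterate hardly moves while the chain mixes. The resulting conditions involve quantities that the learner does not know. In this paper we find the step-sizes for which \texttt{TD}(0) is stable regardless of the chain.

\textbf{Related Work.} Write $\wb=\omega(1-\gamma)$. Asymptotic convergence was proved in~\cite{tvr}. Finite-time bounds under Markovian sampling were obtained with a projection in~\cite{brs} and without one in~\cite{sy}. Our starting point is the inductive analysis of Mitra~\cite{mitra}, which gives boundedness and geometric convergence for $\alpha\le\wb/(C\tau)$. Step-sizes that do not involve $\omega$ appear in~\cite{patil,samsonov}, for a variant that keeps roughly one sample in $\tau$. Refined leading terms for averaged linear stochastic approximation appear in~\cite{mou,durmus,lns}, under step-size conditions that involve the mixing time and the curvature. Stability conditions computed from the transition matrix are given in~\cite{guohu}.

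Recent work seeks step-sizes that need less prior knowledge. Lee and Orabona~\cite{lo25} obtain a \emph{robust} (that is, $\omega$-free) rate $\tilde O(1/\sqrt T)$ in expectation without knowing $\tau$, once $T$ is exponentially large in the mixing time. The parameter-free bounds of~\cite{lsbv} have constants exponential in the mixing time. The strongest comparable result we know of is~\cite{lo26}. There, one step-size schedule proportional to $1/\tau$ gives, with high probability, both the robust rate $\tilde O(\tau/\sqrt T)$ and the \emph{fast} rate $\tilde O(\tau^2/(\wb T))$. Without knowledge of $\tau$, the constants in~\cite{lo26} become doubly exponential in $\tau$. For i.i.d.\ samples, in contrast, the exact stability threshold is known to be $2/(1+\gamma)$~\cite{kb}. \emph{Does a chain-independent threshold exist under Markovian sampling, and if so, what is it?}

\textbf{Our Contribution.} For features of norm at most one, the threshold exists and equals
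\begin{equation}\label{eq:astar}
\as=\as(\gamma)\triangleq
\begin{cases}
\dfrac{2}{1+3\gamma}, & \gamma^2\le 1/3,\\[3mm]
\dfrac{2}{1+\sqrt{(1+3\gamma^2)/(1-\gamma^2)}}, & \gamma^2>1/3.
\end{cases}
\end{equation}
For example, $\as(0.9)\approx0.38$ and $\as(0.99)\approx0.13$. Theorem~\ref{thm:main} proves boundedness and geometric convergence for every $\alpha<\as$, with bounds polynomial in $\tau$ and $1/\wb$. Theorem~\ref{thm:div} gives a divergent example for every $\alpha>\as$.

Theorem~\ref{thm:avg} concerns averaged iterates. The table lists worst-case bounds on $(1-\gamma)$ times the squared value error, omitting logarithms and the scale of the problem. The first row is in expectation, and the others hold with high probability.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & Step-size needs & Robust rate & Fast rate\\ \hline
Mitra~\cite{mitra} & $\omega,\tau$ & -- & $\tau/(\omega\wb T)$\\
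Lee and Orabona~\cite{lo26} & $\tau$ & $\tau/\sqrt T$ & $\tau^2/(\wb T)$\\
Theorem~\ref{thm:avg}(a), $T\ge\tau^2$ & neither & $\tau/\sqrt T$ & $(\tau+\tau^3/\sqrt T)/(\wb T)$\\
Theorem~\ref{thm:avg}(b), $T\ge\tau$ & $\tau$ & $\sqrt{\tau/T}$ & $\tau/(\wb T)$\\ \hline
\end{tabular}
\end{center}

\textbf{Motivation and Applications.} The learner knows $\gamma$ and can normalize the features, so the condition $\alpha<\as$ can be checked before any data are seen. Our central inequality also uses no probability. In Section~\ref{sec:app} we exploit this to control all moments of the products of TD matrices, and to treat trajectories generated by changing policies.

\section{Background on TD Learning}
A fixed policy in a finite MDP induces a Markov chain $(s_t)$ on a finite set $\mathcal S$, with transition matrix $P$ and rewards $r_t=r(s_t)$, where $|r|\le\bar r$. For $\gamma\in(0,1)$, its value function is $V(s)=\E[\sum_{t\ge0}\gamma^tr_t\mid s_0=s]$. We approximate $V$ by $\hat V_\theta=\Phi\theta$, where $\theta\in\mathbb R^K$ and $\Phi$ has rows $\phi(s)^\top$. We write $\nm\cdot$ for the Euclidean norm and its operator norm, $\phi_t=\phi(s_t)$, and $\F_t=\sigma(s_0,\dots,s_t)$.

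\textbf{The \texttt{TD}(0) Algorithm.} From arbitrary deterministic $s_0$ and $\theta_0$, the algorithm iterates
\begin{equation}\label{eq:td}
\theta_{t+1}=\theta_t+\alpha\bigl(r_t+\gamma\ip{\phi_{t+1}}{\theta_t}-\ip{\phi_t}{\theta_t}\bigr)\phi_t .
\end{equation}
Our assumptions are those of~\cite{mitra}.
\begin{assumption}\label{ass}
The chain is irreducible and aperiodic, $\Phi$ has full column rank, and $\nm{\phi(s)}\le1$ for all $s$.
\end{assumption}
Let $\pi$ be the stationary law, $D=\mathrm{diag}(\pi)$, and $\nm z_D^2=z^\top Dz$. Let $\omega\in(0,1]$ be the least eigenvalue of $\Phi^\top D\Phi$. A \emph{stationary mean} is an expectation over $s_t\sim\pi$ and $s_{t+1}\sim P(s_t,\cdot)$. Put $A_t=\phi_t(\phi_t-\gamma\phi_{t+1})^\top$, and let $A$ be its stationary mean. The target $\theta^*$ is the unique point at which the update direction has stationary mean zero~\cite{tvr}.

The TD error and the Bellman residual at $\theta^*$ are
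\[
\varepsilon_t=r_t+\ip{\gamma\phi_{t+1}-\phi_t}{\theta^*},\qquad b(s)=\E[\varepsilon_t\mid s_t=s],
\]
so that $\sum_s\pi(s)b(s)\phi(s)=0$. Let $\sigma$ be the largest value of $|\varepsilon_t|$ over transitions of positive probability, and let $\beta=\max_s|b(s)|$. Then $\beta\le\sigma\le\bar r+2\nm{\theta^*}$, and $\beta=0$ if $V$ lies in the span of the features. The error $x_t=\theta_t-\theta^*$ is $\F_t$-measurable and satisfies
\begin{equation}\label{eq:err}
x_{t+1}=(I-\alpha A_t)x_t+\alpha\varepsilon_t\phi_t .
\end{equation}
We measure it by $d_t=\E\nm{x_t}^2$ and by the potential $f(x)=x^\top Ax$ of~\cite{ollivier,liu}, which is also the criterion used in~\cite{lo25,lo26}.

\begin{definition}
The mixing time is $\tau(\epsilon)=\min\{j\ge1:\max_s\nm{P^j(s,\cdot)-\pi}_{\rm TV}\le\epsilon\}$.
\end{definition}
The distance in this definition is nonincreasing in $j$, and it is at most $2^{-\lfloor j/\tau\rfloor}$ for any $\tau\ge\tau(1/4)$~\cite[Chapter~4]{lp}.

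\section{Convergence Analysis}
Unless stated otherwise, $O(\cdot)$ and $\lesssim$ hide only universal constants. We begin with some facts about the quadratic form
\[
Q_t(x)\triangleq(1-\gamma)\ip{\phi_t}{x}^2+\gamma\ip{\phi_{t+1}-\phi_t}{x}^2
\]
and its stationary mean $\bar Q(x)$. They are verified in the Appendix.
\begin{lemma}\label{lem:basic}
For all $x,y\in\mathbb R^K$:
\begin{enumerate}
\item[(i)] $\wb\nm x^2\le(1-\gamma)\nm{\Phi x}_D^2\le f(x)\le\bar Q(x)$, and $f(x)\le\nm{Ax}^2/\wb$;
\item[(ii)] $\nm{A_tx}^2\le\ip{\gamma\phi_{t+1}-\phi_t}{x}^2\le Q_t(x)\le4\nm x^2$, and $\nm{Ax}^2\le\bar Q(x)$;
\item[(iii)] $Q_t(y)\le2Q_t(x)+8\nm{x-y}^2$, and likewise for $\bar Q$.
\end{enumerate}
\end{lemma}

To explain the idea, define
\[
v_t=\ip{\phi_t}{x_t},\quad u_t=\ip{\phi_{t+1}}{x_t},\quad k_t=\ip{\phi_t}{\phi_{t+1}},\quad \eta_t=\gamma u_t-v_t,\quad \Delta_t=\eta_t+\varepsilon_t .
\]
Then
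\begin{equation}\label{eq:link}
x_{t+1}=x_t+\alpha\Delta_t\phi_t,\qquad v_{t+1}=u_t+\alpha k_t\Delta_t .
\end{equation}
Without noise, the first-order change in $\nm{x_t}^2$ is $2\alpha\eta_tv_t=\alpha(\gamma^2u_t^2-v_t^2-\eta_t^2)$, which can be positive. However, the next transition starts where this one ends. By~\eqref{eq:link}, the gain $\alpha\gamma^2u_t^2$ is followed by a loss $\alpha v_{t+1}^2\approx\alpha u_t^2$. We therefore subtract this loss in advance and track the \emph{energy}
\[
W_t\triangleq\nm{x_t}^2-\alpha q\,v_t^2,\qquad
q\triangleq\begin{cases}\gamma(1+3\gamma)/(1+\gamma),&\gamma^2\le1/3,\\ 1,&\gamma^2>1/3.\end{cases}
\]
We will use the bounds
\begin{equation}\label{eq:q}
\gamma\le q\le\min\{1,2\gamma\},\qquad q\as\le3/4,\qquad q\as^2\le3/5 .
\end{equation}
The first is immediate. For $\gamma^2\le1/3$, the others follow from $q\as=2\gamma/(1+\gamma)\le\sqrt3-1$ and $q\as^2=4/(4+3\gamma+1/\gamma)\le(\sqrt3-1)^2$. For $\gamma^2>1/3$, they follow from $\as\le\sqrt3-1$. In the latter case, $\as$ is the positive root of
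\[
\chi(\alpha)\triangleq\gamma^2\alpha^2-(1-\gamma^2)(1-\alpha).
\]
The threshold comes from the following inequality between real numbers.

\begin{lemma}\label{lem:scalar}
Let $u,v\in\mathbb R$ and $|k|\le1$. Put $\eta=\gamma u-v$, $Q=(1-\gamma)v^2+\gamma(u-v)^2$, and
\[
F_\alpha=q(u+\alpha k\eta)^2-qv^2-2\eta v-\alpha\eta^2 .
\]
If $0\le\alpha\le\as$, then $F_\alpha\ge\frac25(1-\alpha/\as)Q$. If $0\le\alpha\le1/4$, then $F_\alpha\ge Q/2-4\alpha^2u^2$.
\end{lemma}
\begin{proof}
Since $\eta=\gamma(u-v)+(1-\gamma)(-v)$, convexity gives $\eta^2\le Q$. Expanding, we find
\[
F_0=Q+(q-\gamma)u^2+(1-q)v^2\ge Q .
\]
For $\alpha\le1/4$, it follows that $F_\alpha\ge Q-2\alpha|u\eta|-\alpha\eta^2\ge Q-4\alpha^2u^2-\eta^2/2$. This proves the second claim.

Next we show that $F_{\as}\ge0$. If $\gamma^2>1/3$, we substitute $2\eta v=\gamma^2u^2-v^2-\eta^2$ and complete the square:
\begin{equation}\label{eq:square}
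F_\alpha=(1-\gamma^2)\Bigl(u+\frac{\alpha k\eta}{1-\gamma^2}\Bigr)^2+\Bigl(1-\alpha-\frac{\alpha^2\gamma^2k^2}{1-\gamma^2}\Bigr)\eta^2 .
\end{equation}
The last coefficient is at least $-\chi(\alpha)/(1-\gamma^2)$, which vanishes at $\as$.

If $\gamma^2\le1/3$, put $a=1+\as\gamma k$. It lies between $a_-=\frac{1+\gamma}{1+3\gamma}$ and $a_+=\frac{1+5\gamma}{1+3\gamma}$. Put $z=\gamma^2/q=\gamma a_-$. Since $\gamma(u+\as k\eta)=v+a\eta$,
\[
zF_{\as}=(1-\gamma^2)v^2+2(a-z)v\eta+(a^2-\as z)\eta^2 .
\]
Using $\as(1+\gamma)=2a_-$, the determinant of this form in $(v,\eta)$ is
\[
(1-\gamma^2)(a^2-\as z)-(a-z)^2=\gamma(a-a_-)\bigl((2-\gamma)a_--\gamma a\bigr).
\]
It is nonnegative, because $(2-\gamma)a_--\gamma a_+=2(1-3\gamma^2)/(1+3\gamma)\ge0$. Hence $F_{\as}\ge0$ in this case too.

Finally, $F_\alpha$ is quadratic in $\alpha$ with leading coefficient $qk^2\eta^2$. With $\vartheta=\alpha/\as\in[0,1]$ and~\eqref{eq:q},
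\[
F_\alpha=\vartheta F_{\as}+(1-\vartheta)F_0-\vartheta(1-\vartheta)q\as^2k^2\eta^2\ge(1-\vartheta)\bigl(Q-\tfrac35Q\bigr).\qedhere
\]
\end{proof}

This yields our main recursion. From now on, $\kappa\triangleq1-\alpha/\as$.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $(x_t)$ satisfy~\eqref{eq:err} for arbitrary sequences with $\nm{\phi_t}\le1$ and $|\varepsilon_t|\le\sigma$. If $0<\alpha\le\as$, then $\frac14\nm{x_t}^2\le W_t\le\nm{x_t}^2$ and
\begin{equation}\label{eq:energy}
\boxed{W_{t+1}\le W_t-\tfrac25\kappa\alpha Q_t(x_t)+2\alpha\varepsilon_tv_t+\alpha^2\sigma^2+10\alpha^2\sigma\sqrt{Q_t(x_t)/(1-\gamma)}.}
\end{equation}
If $0<\alpha\le1/4$, whatever the value of $\as$, then $\frac34\nm{x_t}^2\le W_t\le\nm{x_t}^2$ and
\begin{equation}\label{eq:energy2}
W_{t+1}\le W_t-\tfrac12\alpha Q_t(x_t)+2\alpha\varepsilon_tv_t+\alpha^2\sigma^2+6\alpha^2\sigma\nm{x_t}+4\alpha^3\nm{x_t}^2 .
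\end{equation}
\end{lemma}
\begin{proof}
The bounds on $W_t$ follow from~\eqref{eq:q}. Drop the index $t$ from the scalars. By~\eqref{eq:link},
\begin{align*}
(W_{t+1}-W_t)/\alpha&\le2\Delta v+\alpha\Delta^2-q(u+\alpha k\Delta)^2+qv^2\\
&=-F_\alpha+2\varepsilon v+\alpha(1-\alpha qk^2)(2\eta\varepsilon+\varepsilon^2)-2\alpha qk\varepsilon u\\
&\le-F_\alpha+2\varepsilon v+\alpha\sigma^2+2\alpha\sigma(|\eta|+q|u|).
\end{align*}
We have $|\eta|+q|u|\le3\nm{x_t}$. Since $q\le2\gamma$ and $\gamma u=v+\eta$, we also have $|\eta|+q|u|\le3|\eta|+2|v|\le5\sqrt{Q_t(x_t)/(1-\gamma)}$. Now apply Lemma~\ref{lem:scalar}.
\end{proof}

When $\sigma=0$, the energy in~\eqref{eq:energy} never increases. Thus, along \emph{every} trajectory,
\begin{equation}\label{eq:prod}
\nm{(I-\alpha A_{t-1})\cdots(I-\alpha A_0)}\le2\qquad\text{for all }t\ge1\text{ and }0<\alpha\le\as .
\end{equation}
We need mixing only to average the term $\varepsilon_tv_t$, and to show that the dissipation $Q_t(x_t)$ detects every direction of $x_t$. The next two lemmas do this. In both, $0<\alpha<\as$ and
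\begin{equation}\label{eq:params}
\tau=\tau(\wb/8),\qquad \rho=\frac{\kappa\alpha\wb}{1+\alpha^2\tau^2},\qquad
\nu=\sigma^2+\tau\beta\sigma+\frac{\alpha\sigma^2}{\kappa}\Bigl(\tau^2+\frac1{1-\gamma}\Bigr).
\end{equation}

\begin{lemma}\label{lem:poisson}
Let $H=4\tau\beta$. There are numbers $U_t$ such that $d_t/8\le U_t\le2d_t+16\alpha^2H^2$ and
\[
U_{t+1}\le U_t-\tfrac15\kappa\alpha\,\E Q_t(x_t)+O(\alpha^2\nu).
\]
\end{lemma}
\begin{proof}
Let $h(s)=\sum_{j\ge0}\E[b(s_j)\phi_j\mid s_0=s]$. The function $b\phi$ has mean zero under $\pi$, so the $j$th term has norm at most $2\beta\,2^{-\lfloor j/\tau\rfloor}$. Hence $\nm{h(s)}\le H$ and $h-Ph=b\phi$. Define
\[
U_t=\E\bigl[W_t+2\alpha\ip{h(s_t)}{x_t}\bigr]+8\alpha^2H^2 .
\]
The bounds on $U_t$ follow from $2\alpha H\nm{x_t}\le\nm{x_t}^2/8+8\alpha^2H^2$. Conditioning on $\F_t$ gives
\begin{align*}
\E[\varepsilon_tv_t]&=\E\ip{h(s_t)-h(s_{t+1})}{x_t}\\
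&=\E\ip{h(s_t)}{x_t}-\E\ip{h(s_{t+1})}{x_{t+1}}+\alpha\E\bigl[\Delta_t\ip{h(s_{t+1})}{\phi_t}\bigr].
\end{align*}
Insert this in~\eqref{eq:energy} and use $|\Delta_t|\le\sigma+\sqrt{Q_t(x_t)}$. With $H'=2H+10\sigma/\sqrt{1-\gamma}$, we get
\[
U_{t+1}-U_t\le\E\Bigl[-\tfrac25\kappa\alpha Q_t(x_t)+\alpha^2H'\sqrt{Q_t(x_t)}\Bigr]+\alpha^2(\sigma^2+2H\sigma).
\]
The claim follows from $\alpha^2H'\sqrt Q\le\kappa\alpha Q/5+5\alpha^3H'^2/(4\kappa)$ and $\beta\le\sigma$.
\end{proof}

\begin{lemma}\label{lem:excite}
For every $n\ge0$,
\[
G_n\triangleq\sum_{t=n}^{n+2\tau-1}\E Q_t(x_t)\ \ge\ \frac{\tau\wb\,d_n}{64(1+\alpha^2\tau^2)}-2\alpha^2\tau^3\sigma^2 .
\]
\end{lemma}
\begin{proof}
Let $n+\tau\le t<n+2\tau$. Given $\F_n$, the law of $(s_t,s_{t+1})$ is within $\wb/8$ of its stationary law in total variation. Since $0\le Q_t(x_n)\le4\nm{x_n}^2$, Lemma~\ref{lem:basic}(i) gives $\E Q_t(x_n)\ge\wb d_n/2$. By~\eqref{eq:link} and Cauchy--Schwarz,
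\[
\E\nm{x_t-x_n}^2\le2\alpha^2\tau\sum_{j=n}^{n+2\tau-1}\E\Delta_j^2\le4\alpha^2\tau(G_n+2\tau\sigma^2).
\]
Lemma~\ref{lem:basic}(iii) now yields $\wb d_n/2\le2\E Q_t(x_t)+32\alpha^2\tau(G_n+2\tau\sigma^2)$. Summing over the $\tau$ values of $t$,
\[
\tau\wb d_n/2\le(2+32\alpha^2\tau^2)G_n+64\alpha^2\tau^3\sigma^2\le32(1+\alpha^2\tau^2)(G_n+2\alpha^2\tau^3\sigma^2).\qedhere
\]
\end{proof}

This argument does not need $\alpha\tau$ to be small: if the iterate moves farther during a window than the noise can explain, it has already dissipated energy. We can now prove our main result.

\begin{theorem}[Boundedness and convergence below the threshold]\label{thm:main}
Suppose Assumption~\ref{ass} holds and $0<\alpha<\as(\gamma)$. With $\rho$ and $\nu$ as in~\eqref{eq:params},
\[
d_t\le17\,e^{-\rho t/1280}\,d_0+O(\alpha^2\nu/\rho)\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
Note that $\rho\le\alpha$, $\rho\tau\le1/2$, and $\alpha\tau^2\sigma^2\le\nu$. In particular, $\rho H^2=O(\nu)$. Sum Lemma~\ref{lem:poisson} over $2\tau$ steps, apply Lemma~\ref{lem:excite}, and use $d_n\ge U_n/2-8\alpha^2H^2$:
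\[
U_{n+2\tau}\le U_n-\frac{\rho\tau}{320}d_n+O(\tau\alpha^2\nu)\le\Bigl(1-\frac{\rho\tau}{640}\Bigr)U_n+O(\tau\alpha^2\nu).
\]
Hence $U_{2j\tau}\le e^{-j\rho\tau/640}U_0+O(\alpha^2\nu/\rho)$ for all $j$. Given $t$, take $j=\lfloor t/(2\tau)\rfloor$. Lemma~\ref{lem:poisson} gives $U_t\le U_{2j\tau}+O(\alpha^2\nu/\rho)$ and $U_0\le2d_0+O(\alpha^2\nu/\rho)$. The claim follows because $d_t\le8U_t$, $j\rho\tau\ge(\rho t-1)/2$, and $16e^{1/1280}<17$.
\end{proof}

The constant $\as(\gamma)$ cannot be increased for any $\gamma$.

\begin{theorem}[Divergence above the threshold]\label{thm:div}
Let $\gamma\in(0,1)$ and $\alpha>\as(\gamma)$. There are a chain and features satisfying Assumption~\ref{ass}, with $K\le2$ and zero rewards, and there are $s_0$ and $\theta_0$, such that almost surely $\nm{\theta_t-\theta^*}\to\infty$ exponentially fast. In particular, $d_t\to\infty$.
\end{theorem}
The proof, given in the Appendix, turns the extremal cases of Lemma~\ref{lem:scalar} into a cycle of states.

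\begin{remark}
If $\alpha\le\min\{\as/2,1/\tau\}$, Theorem~\ref{thm:main} gives
\[
d_t\le17e^{-\alpha\wb t/5120}d_0+O\Bigl(\frac{\alpha\sigma^2}{\wb}\Bigl(\tau+\frac{\alpha}{1-\gamma}\Bigr)\Bigr).
\]
In the range $\alpha\le\wb/(8\tau)$, this recovers the form of Theorems~1 and~2 of~\cite{mitra}, with a residual error that no longer contains $d_0$. (There, the mixing time is defined through the update direction, at precision $\alpha$.) The best available contraction rate improves from order $\wb^2/\tau$ to order $\wb\min\{\sqrt{1-\gamma},1/\tau\}$.
\end{remark}

\begin{remark}
The threshold is a worst case over chains and features, and a particular instance may tolerate larger steps. At $\alpha=\as$ we assert only the pathwise bounds~\eqref{eq:energy} and~\eqref{eq:prod}. As $\gamma\to1$, the i.i.d.\ threshold $2/(1+\gamma)$ of~\cite{kb} tends to one, whereas $\as$ tends to zero. Markovian sampling thus has a real cost in stability, but this cost stays bounded as the mixing time grows.
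\end{remark}

We turn to averaging. Let $\bar\theta^{(\alpha)}=\frac1T\sum_{t<T}\theta_t$ be the average of a run with step-size $\alpha$. Its Richardson--Romberg extrapolation is $\hat\theta=2\bar\theta^{(\alpha)}-\bar\theta^{(2\alpha)}$, where both runs use the same trajectory and the same $\theta_0$. By Lemma~\ref{lem:basic}(i), every bound on $f(\theta-\theta^*)$ is also a bound on $(1-\gamma)\nm{\hat V_\theta-\hat V_{\theta^*}}_D^2$.

\begin{theorem}[Averaged iterates]\label{thm:avg}
Suppose Assumption~\ref{ass} holds. Let $\tau\ge\tau(1/T)$ be an integer, $\delta\in(0,1)$, $L=\log(8/\delta)$, $B=d_0+\sigma^2$, and $B_1=B+\tau\beta\sigma$.

(a) If $\alpha=1/(8\sqrt T)$ and $T\ge\tau^2$, then with probability at least $1-\delta$,
\[
f(\hat\theta-\theta^*)\lesssim L^6\min\Bigl\{\frac{B_1}{\sqrt T}+\frac{\tau^2\sigma^2}{T},\ \frac{B_1}{\wb T}\Bigl(1+\frac{\tau^2}{\sqrt T}\Bigr)\Bigr\}.
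\]
The same holds for $\bar\theta^{(\alpha)}$, with $\tau^2\sigma^2/(\wb T)$ added to the second entry of the minimum.

(b) If $\alpha=1/(8\sqrt{\tau T})$ and $T\ge\tau$, then with probability at least $1-\delta$,
\[
f(\bar\theta^{(\alpha)}-\theta^*)\lesssim L^6B\min\Bigl\{\sqrt{\frac\tau T},\ \frac{\tau}{\wb T}\Bigr\}.
\]
\end{theorem}

The proof is in the Appendix. The following comparisons ignore logarithms. Since $B_1\le2\tau B$, the plain average in (a) attains both rates of~\cite{lo26} without knowing $\tau$. Extrapolation improves their fast rate by the factor $\min\{\tau,\sqrt T/\tau\}$. If $V$ is in the span of the features, then $B_1=B$, and $\tau$ enters the bounds for $\hat\theta$ only through terms of lower order in $T$. The excluded range $T<\tau^2$ is one in which the rates of~\cite{lo26} do not improve on the order of the initial error. When $\tau$ is known, part (b) improves their two rates by factors $\sqrt\tau$ and $\tau$, and it improves the $1/T$ term of~\cite[Theorem~3]{mitra} by a factor $1/\omega$. On the other hand, \cite{lo26} has a smaller power of $\log(1/\delta)$ and covers all $T$ with a single run, while our step-sizes use the horizon $T$.

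\textbf{Comments on our analysis.} Telescoping TD errors along an arbitrary sequence is an idea of Schapire and Warmuth~\cite{sw}; see also~\cite{li08}. They prove worst-case loss bounds for a modified TD rule, which bootstraps from the prediction of the updated weights. For the standard rule~\eqref{eq:td}, the mismatch $v_{t+1}-u_t$ remains, and it is this mismatch that produces the scale $\sqrt{1-\gamma^2}$.

Several other tools are borrowed. The Poisson equation in Lemma~\ref{lem:poisson} is classical~\cite{bmp}. Lemma~\ref{lem:excite} combines conditioning on the past, as in~\cite{brs,sy,mitra}, with the persistent-excitation argument of adaptive filtering. Self-bounding arguments for the iterates, and the derivation of robust and fast rates from one average, appear in~\cite{lo25,lo26}. Extrapolation for Markovian linear stochastic approximation was developed in~\cite{huo,lns}, and the link between the cost of mixing and the approximation error appears in~\cite{mou}. What we add is the energy inequality for the unmodified algorithm, its exact range of validity, and the resulting bounds. The usual analysis incurs an error of order $\alpha^2\tau\nm{x_t}^2$ per step, which must be absorbed either by curvature or by a $\tau$-dependent step-size. That error does not occur in Lemma~\ref{lem:energy}.

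\section{Applications of the Energy Inequality}\label{sec:app}
$\bullet$ \textbf{Products of TD Matrices.} The high-probability analyses in~\cite{samsonov,durmus} rest on moment bounds for $\Gamma_t=(I-\alpha A_{t-1})\cdots(I-\alpha A_0)$. In~\cite{samsonov}, such a bound is identified as the key difficulty in analyzing Markovian \texttt{TD}(0) without discarding data. We obtain it for all moments on one range of step-sizes.
\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, for all $p\ge2$, $t\ge1$, and $x\in\mathbb R^K$,
\[
(\E\nm{\Gamma_tx}^p)^{1/p}\le5e^{-\rho t/(1280p)}\nm x .
\]
\end{corollary}
\begin{proof}
With zero rewards we have $\theta^*=0$ and $\nu=0$, so Theorem~\ref{thm:main} gives $\E\nm{\Gamma_tx}^2\le17e^{-\rho t/1280}\nm x^2$. By~\eqref{eq:prod}, $\nm{\Gamma_tx}^p\le(2\nm x)^{p-2}\nm{\Gamma_tx}^2$. Finally, $2(17/4)^{1/p}<5$.
\end{proof}

\noindent$\bullet$ \textbf{Changing Policies.} Linear SARSA is the recursion~\eqref{eq:td} with state--action features. The next bound, which is in the spirit of~\cite{sw}, therefore applies to unprojected SARSA under any rule for selecting actions.
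\begin{corollary}
Let $0<\alpha\le\as/2$. For arbitrary sequences with $\nm{\phi_t}\le1$ and $|r_t|\le\bar r$, the iterates of~\eqref{eq:td} satisfy
\[
\nm{\theta_T}^2+\alpha(1-\gamma)\sum_{t<T}\ip{\phi_t}{\theta_t}^2\lesssim\nm{\theta_0}^2+\frac{\alpha T\bar r^2}{1-\gamma}.
\]
\end{corollary}
\begin{proof}
Apply~\eqref{eq:energy} with $x_t=\theta_t$, $\varepsilon_t=r_t$, and $\sigma=\bar r$. Since $\kappa\ge1/2$, $\alpha\le1$, and $(1-\gamma)v_t^2\le Q_t(x_t)$, Young's inequality gives $W_{t+1}\le W_t-\alpha Q_t(x_t)/10+O(\alpha\bar r^2/(1-\gamma))$. Sum over $t$.
\end{proof}

\section{Conclusion}
We determined the exact threshold below which constant step-size \texttt{TD}(0) is stable on every ergodic chain. The same method gave high-probability robust and fast rates with a step-size that depends only on the horizon. We leave three questions open.
\begin{enumerate}
\item What is the threshold for \texttt{TD}($\lambda$)? Our argument uses the specific form of~\eqref{eq:td}, and it does not cover the general nonlinear schemes treated in~\cite{mitra}.
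\item Can the rates of Theorem~\ref{thm:avg}(b) be attained for all $T\ge\tau$ without knowing $\tau$?
\item Does the $\omega$-free $O(1/T)$ rate proved in~\cite{kb} for i.i.d.\ samples have a Markovian counterpart?
\end{enumerate}

\appendix
\section{Omitted Proofs}
\noindent\textbf{Proof of Lemma~\ref{lem:basic}.}
Let $v=\ip{\phi_t}{x}$ and $u=\ip{\phi_{t+1}}{x}$. In stationarity they have the same law, so, as in~\cite{ollivier,liu},
\[
f(x)=\E[v^2-\gamma uv]=(1-\gamma)\E v^2+\tfrac\gamma2\E(u-v)^2,\qquad \E v^2=\nm{\Phi x}_D^2\ge\omega\nm x^2 .
\]
This gives the chain of inequalities in (i). The last claim of (i) follows from $f(x)\le\nm x\nm{Ax}\le\sqrt{f(x)/\wb}\,\nm{Ax}$. For (ii), we have $A_tx=-(\gamma u-v)\phi_t$, and convexity gives $(\gamma u-v)^2\le Q_t(x)\le(1+3\gamma)\nm x^2$. Jensen's inequality then bounds $\nm{Ax}^2$. Part (iii) holds because $\sqrt{Q_t}$ and $\sqrt{\bar Q}$ are seminorms bounded by $2\nm\cdot$. \qed

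\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:div}.}
\emph{Step 1: a scalar sequence that gains energy.} We find $\alpha'\in(\as,\alpha)$ and sequences $u_t,v_t,\eta_t\in\mathbb R$, $k_t\in\{\pm1\}$, for $t\ge1$, such that
\begin{equation}\label{eq:model}
\eta_t=\gamma u_t-v_t,\qquad v_{t+1}=u_t+\alpha'k_t\eta_t,
\end{equation}
the sequence $(v_t)$ is bounded, and the partial sums of $g_t\triangleq2\eta_tv_t+\alpha'\eta_t^2$ tend to $+\infty$.

Suppose $\gamma^2\le1/3$. Since $\as\gamma<1$, we can choose $\alpha'$ with $a\triangleq1-\alpha'\gamma>0$. Set $k_t=-1$, $v_t=(-1)^t$, $\eta_t=-(1+\gamma)v_t/a$, and $u_t=(v_t+\eta_t)/\gamma$. Then~\eqref{eq:model} holds, and $g_t=(1+\gamma)(\alpha'(1+3\gamma)-2)/a^2$ is a positive constant.

Suppose $\gamma^2>1/3$. Choose $\alpha'\in(\as,\min\{\alpha,1\})$ such that $c\triangleq(1-\gamma^2)/\alpha'\ne\gamma$. Start from $v_1=1$. Take $k_t=1$ if $|v_t|\ge1$ and $k_t=-1$ otherwise, and set
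\[
u_t=\frac{v_t}{\gamma+k_tc},\qquad\eta_t=-k_tcu_t,\qquad v_{t+1}=\gamma^2u_t .
\]
Then~\eqref{eq:model} holds. The polynomial $\chi$ increases on $(0,\infty)$, and $\chi(\frac{1-\gamma}\gamma)=(1-\gamma)(1-3\gamma^2)/\gamma<0$. Hence $\frac{1-\gamma}\gamma<\alpha'<\frac{1+\gamma}\gamma$, which is equivalent to $|\gamma-c|<\gamma^2$. So $|v_t|$ is multiplied by a fixed factor in $(0,1)$ when $|v_t|\ge1$, and by a fixed factor greater than one otherwise. It therefore stays bounded and bounded away from zero, and so does $|\eta_t|$. The first square in~\eqref{eq:square} vanishes for our choice, so
\[
g_t=v_{t+1}^2-v_t^2-F_{\alpha'}=v_{t+1}^2-v_t^2+\frac{\chi(\alpha')}{1-\gamma^2}\eta_t^2 .
\]
Since $\chi(\alpha')>0$, the partial sums tend to $+\infty$.

\emph{Step 2: realizing the sequence in the plane.} Fix $N$ with $\sum_{t=1}^{N-1}g_t>2v_N^2$. Redefine $u_N=0$ and $\eta_N=-v_N$. Then $g_N\ge-2v_N^2$, so $\sum_{t=1}^Ng_t>0$. Set $e_1=1$, $y_1=0$, $e_{t+1}=k_te_t$, and $y_{t+1}=y_t+\alpha'\eta_te_t$. For small $\zeta>0$, define
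\[
w_t=\bigl(\zeta(v_t-e_ty_t),\ e_t\bigr)\in\mathbb R^2\quad(1\le t\le N),\qquad w_{N+1}=0 .
\]
Run $z_{t+1}=z_t+\alpha'\ip{\gamma w_{t+1}-w_t}{z_t}w_t$ from $z_1=(1,0)$. In this step, $O(\cdot)$ refers to $\zeta\to0$ with everything else fixed. We claim that $z_t=(1+O(\zeta^2),\,\zeta y_t+O(\zeta^3))$. If this holds at some $t\le N$, then
\[
\ip{w_t}{z_t}=\zeta v_t+O(\zeta^3),\qquad\ip{w_{t+1}}{z_t}=\zeta u_t+O(\zeta^3).
\]
For $t<N$, the second identity uses $v_{t+1}-e_{t+1}(y_{t+1}-y_t)=v_{t+1}-\alpha'k_t\eta_t=u_t$; for $t=N$ it is trivial. Thus $z_{t+1}=z_t+\alpha'(\zeta\eta_t+O(\zeta^3))w_t$, which proves the claim at $t+1$. As $\nm{w_t}^2=1+O(\zeta^2)$, the same formulas give
\[
\nm{z_{N+1}}^2=1+\alpha'\zeta^2\sum_{t=1}^Ng_t+O(\zeta^4).
\]
Fix $\zeta$ so small that $\ell\triangleq\nm{z_{N+1}}>1$ and $\nm{w_t}^2\le\alpha/\alpha'$ for all $t$.

\emph{Step 3: closing the cycle.} Let $M$ be the linear map given by these $N$ steps, so that $Mz_1=z_{N+1}$. Let $\Omega$ be an orthogonal reflection with $\Omega z_{N+1}=\ell z_1$. Then $(\Omega M\Omega)Mz_1=\ell^2z_1$.

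Take the states $0,1,\dots,2N+1$. From $0$, the chain stays or moves to $1$, each with probability $1/2$. From $i\ge1$, it moves to $i+1$ modulo $2N+2$. This chain is irreducible and aperiodic. Give it zero rewards and the features
\[
\phi(0)=\phi(N+1)=0,\qquad\phi(i)=\sqrt{\alpha'/\alpha}\;w_i,\qquad\phi(N+1+i)=\Omega\phi(i)\qquad(1\le i\le N).
\]
All have norm at most one. No update occurs at a state with zero feature vector, so one lap of~\eqref{eq:td} multiplies $\theta$ by $(\Omega M\Omega)M$. From $s_0=0$ and $\theta_0=z_1$, the iterate after $j$ laps is $\ell^{2j}z_1$. A lap contains at most $2N$ nontrivial updates, each of which multiplies the norm by at most $1+2\alpha$. Hence $\nm{\theta_t}\ge\ell^{2j}(1+2\alpha)^{-2N}$ throughout the $j$th lap. The lap lengths are i.i.d.\ with finite mean, so the strong law of large numbers gives exponential growth almost surely.

If the features span only a line, we restrict to that line; the orthogonal component of $\theta_t$ is constant, so the growth is unaffected. Then $\Phi$ has full column rank and $\theta^*=0$. Fatou's lemma gives $d_t\to\infty$. \qed

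\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:avg}.}
Fix $p\ge2$, and write $\nm Y_p=(\E\nm Y^p)^{1/p}$ for a random variable or vector $Y$. All variables below take finitely many values, so these norms are finite. We use Burkholder's inequality~\cite{burk}, combined with Doob's, in the following form. For martingale differences $\xi_i$ in a Euclidean space,
\begin{equation}\label{eq:burk}
\Bigl\Vert\max_n\bigl\Vert\textstyle\sum_{i\le n}\xi_i\bigr\Vert\Bigr\Vert_p\le p\,\Bigl\Vert\bigl(\textstyle\sum_i\nm{\xi_i}^2\bigr)^{1/2}\Bigr\Vert_p .
\end{equation}
Unmarked sums over $t$ run over $0\le t<T$. Split this range into the blocks $I_i=\{t<T:\lfloor t/\tau\rfloor=i\}$. For $t\in I_i$, put $t'=\max\{i-1,0\}\tau$ and $y_t=x_{t'}$. Then $0\le t-t'<2\tau$.

\begin{lemma}\label{lem:block}
Suppose that, for each $x$, the scalar- or vector-valued function $\psi(x;s,s')$ has stationary mean zero and norm at most $\Psi(x)$. Let $Z_t=\psi(y_t;s_t,s_{t+1})$ and $\Psi_*=\max_t\Psi(y_t)$. Then
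\[
\Bigl\Vert\max_{n\le T}\bigl\Vert\textstyle\sum_{t<n}Z_t\bigr\Vert\Bigr\Vert_p\lesssim p\,\Bigl\Vert\bigl(\tau\textstyle\sum_t\nm{Z_t}^2\bigr)^{1/2}\Bigr\Vert_p+p\nm{\Psi_*}_p .
\]
\end{lemma}
\begin{proof}
Let $Z_*=(\tau\sum_t\nm{Z_t}^2)^{1/2}$ and $Y_i=\sum_{t\in I_i}Z_t$. By Cauchy--Schwarz, $\sum_i\nm{Y_i}^2\le Z_*^2$, and the sum over any part of one block has norm at most $Z_*$. This handles the block $I_0$ and the last, possibly incomplete, block of each partial sum. For $i\ge1$, let $\mu_i=\E[Y_i\mid\F_{(i-1)\tau}]$. Since $t-t'\ge\tau\ge\tau(1/T)$ on $I_i$, we have $\nm{\mu_i}\le2|I_i|\Psi_*/T$, and so $\sum_i\nm{\mu_i}\le2\Psi_*$. Each $Y_i$ is $\F_{(i+1)\tau}$-measurable. Thus the variables $Y_i-\mu_i$ form one martingale difference sequence for odd $i$ and another for even $i$. Both have square function at most $Z_*+2\Psi_*$. Apply~\eqref{eq:burk} to each.
\end{proof}

We prove both parts together. Let $m=1$ in (a) and $m=\tau$ in (b), so that $\tau\le\sqrt{mT}$. In Steps 1--3, $\alpha$ denotes either $1/(8\sqrt{mT})$ or twice this value. In both cases,
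\[
\alpha\le\alpha\tau\le1/4,\qquad\alpha^2T\le1/(16m),\qquad1/\alpha\le8\sqrt{mT}.
\]
Define
\[
B_m=d_0+\frac{\sigma^2+\tau\beta\sigma}{m},\qquad R=\max_{t\le T}\nm{x_t},\qquad S=\sum_tQ_t(x_t),\qquad\bar x=\frac1T\sum_tx_t .
\]
We have $x_t-y_t=\alpha\sum_{j=t'}^{t-1}\Delta_j\phi_j$. Each such sum has at most $2\tau$ terms, and each $j$ occurs for at most $2\tau$ values of $t$. Since $|\Delta_j|\le\sigma+\sqrt{Q_j(x_j)}$,
\begin{equation}\label{eq:move}
\sum_t\nm{x_t-y_t}\le2\alpha\tau(T\sigma+\sqrt{TS}),\qquad
\sum_t\nm{x_t-y_t}^2\le8\alpha^2\tau^2(T\sigma^2+S)\le\frac{\tau^2\sigma^2}{m}+S .
\end{equation}

\emph{Step 1: the iterates and the dissipation.} Let $X=\max_{n\le T}|\sum_{t<n}\varepsilon_tv_t|$. Summing~\eqref{eq:energy2} gives, for every $n\le T$,
\[
\frac34\nm{x_n}^2+\frac\alpha2\sum_{t<n}Q_t(x_t)\le d_0+2\alpha X+\frac{\sigma^2+6\sigma R}{16m}+\frac{R^2}{16}\le B_m+2\alpha X+\frac{R^2}8 .
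\]
Hence $J\triangleq R^2+\alpha S\lesssim B_m+\alpha X$. Decompose
\[
\varepsilon_tv_t=(\varepsilon_t-b(s_t))v_t+b(s_t)\ip{\phi_t}{y_t}+b(s_t)\ip{\phi_t}{x_t-y_t}.
\]
The first term is a martingale difference, and Lemma~\ref{lem:block} applies to the second. Together they contribute at most
\[
O\bigl(p\alpha\sqrt T(\sigma+\beta\sqrt\tau)\nm R_p\bigr)=O\bigl(p\sqrt{B_m}\,\nm R_p\bigr)
\]
to $\nm{\alpha X}_p$. By~\eqref{eq:move}, the third term contributes at most $2\alpha^2\tau\beta(T\sigma+\sqrt{TS})\le B_m+\sqrt{B_m\alpha S}$ to $\alpha X$. Therefore $\nm J_p\lesssim B_m+p\sqrt{B_m}\,\nm J_p^{1/2}$. Solving this inequality gives $\nm J_p\lesssim p^2B_m$, that is,
\begin{equation}\label{eq:RS}
\nm{R^2}_p\lesssim p^2B_m,\qquad\nm S_p\lesssim p^2B_m\sqrt{mT}.
\end{equation}

\emph{Step 2: the robust rate.} Put
\[
E=B_m\sqrt{mT}+\frac{\tau^2\sigma^2}{m},\qquad S'=\sum_tQ_t(y_t),\qquad\Lambda=S'+\sum_t\bar Q(y_t).
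\]
Lemma~\ref{lem:basic}(iii), \eqref{eq:move}, and~\eqref{eq:RS} give $\nm{S'}_p\lesssim p^2E$. Let $Z_t=\bar Q(y_t)-Q_t(y_t)$. Then $\Lambda=2S'+\sum_tZ_t$ and $\sum_tZ_t^2\le4R^2\Lambda$. Lemma~\ref{lem:block}, with $\Psi(x)=4\nm x^2$, and Cauchy--Schwarz yield
\[
\nm\Lambda_p\lesssim\nm{S'}_p+p\sqrt\tau\,\nm{R^2}_p^{1/2}\nm\Lambda_p^{1/2}+p\nm{R^2}_p .
\]
Since $\tau B_m\le E$, we conclude that $\nm\Lambda_p\lesssim\nm{S'}_p+p^2\tau\nm{R^2}_p\lesssim p^4E$. By convexity of $f$ and Lemma~\ref{lem:basic}, $Tf(\bar x)\le\sum_t\bar Q(x_t)\le2\Lambda+8\sum_t\nm{x_t-y_t}^2$. Hence
\begin{equation}\label{eq:robust}
\nm{f(\bar x)}_p\lesssim p^4E/T .
\end{equation}

\emph{Step 3: the fast rate.} Summing~\eqref{eq:err} and expanding $x_t-y_t$, we obtain
\[
TA\bar x=\underbrace{\frac{x_0-x_T}\alpha}_{T_1}+\underbrace{\sum_t\varepsilon_t\phi_t}_{T_2}+\underbrace{\sum_t(A-A_t)y_t}_{T_3}+\underbrace{\alpha\sum_t\sum_{j=t'}^{t-1}\eta_j(A-A_t)\phi_j}_{T_4}+\,\alpha\Xi,
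\]
where $\Xi=\sum_t\sum_{j=t'}^{t-1}\varepsilon_j(A-A_t)\phi_j$. The vector $\Xi$ depends on the trajectory but not on $\alpha$.

By~\eqref{eq:RS}, $\nm{T_1}_p^2\lesssim p^2B_mmT$. For $T_2$, write $\varepsilon_t=(\varepsilon_t-b(s_t))+b(s_t)$, and apply~\eqref{eq:burk} and Lemma~\ref{lem:block} to the two parts. This gives $\nm{T_2}_p^2\lesssim p^2(\sigma^2+\tau\beta^2)T\le p^2B_mmT$. For $T_3$, Lemma~\ref{lem:basic}(ii) gives $\sum_t\nm{(A-A_t)y_t}^2\le2\Lambda$. Lemma~\ref{lem:block}, with $\Psi(x)=4\nm x$, then yields
\[
\nm{T_3}_p^2\lesssim p^2\tau\nm\Lambda_p+p^2\nm{R^2}_p\lesssim p^6\tau E\le p^6\bigl(B_mmT+\tau^3\sigma^2/m\bigr).
\]
Finally, $\nm{A-A_t}\le4$ gives $\nm{T_4}\le8\alpha\tau\sqrt{TS}$ and $\nm\Xi\le8\tau\sigma T$. With~\eqref{eq:RS}, we arrive at
\begin{equation}\label{eq:fast}
\nm{TA\bar x-\alpha\Xi}_p^2\lesssim p^6\Bigl(B_mmT+\frac{\tau^3\sigma^2}m+\tau^2B_m\sqrt{T/m}\Bigr),\qquad\nm{\alpha\Xi}^2\le\frac{4\tau^2\sigma^2T}m .
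\end{equation}

\emph{Step 4: the two cases.} In (a), $E/T=B_1/\sqrt T+\tau^2\sigma^2/T$. Since $\sqrt f$ is a norm, \eqref{eq:robust} also holds for $\hat\theta-\theta^*$. Because $\tau^3\sigma^2\le\tau^2B_1\sqrt T$, the first bound in~\eqref{eq:fast} is $O(p^6B_1T(1+\tau^2/\sqrt T))$. In $TA(\hat\theta-\theta^*)$, the terms containing $\Xi$ cancel exactly, as $2\cdot\alpha\Xi-(2\alpha)\Xi=0$. For the plain average, $\alpha\Xi$ adds $O(\tau^2\sigma^2T)$ to the squared norm.

In (b), we have $B_\tau\le2B$ and $\tau\le T$. Hence $E/T\lesssim B\sqrt{\tau/T}$, and both bounds in~\eqref{eq:fast} are $O(p^6B\tau T)$.

To finish, take $p=L$. By Markov's inequality, $\nm Y\le e\nm Y_p$ except with probability $e^{-L}=\delta/8$. Apply this to $Y=f(x)$ and $Y=Ax$, where $x$ is the error of each estimator concerned, and take a union bound over these at most four events. The inequality $f(x)\le\nm{Ax}^2/\wb$ then gives the stated bounds. \qed

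\end{document}
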